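# Efficient Single-Index Estimation of Average Treatment Effects: The Exact Trade-off between Dimension and Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect under unconfoundedness when the propensity score is an unknown function of one linear index. The covariate distribution and the form of the outcome regressions are unrestricted, and the link may be unbounded and discontinuous. We construct an estimator that never trims the propensity score. For a fixed distribution with bounded outcomes, it attains the semiparametric efficiency bound whenever the inverse propensity scores are integrable. With $N$ observations, $d$ covariates and overlap tail exponent $\gamma\neq1$, its error is of order $N^{-1/2}+(d/N)^{\gamma/(1+\gamma)}$. Under strict overlap, the order is $N^{-1/2}+(d/N)\log(eN/d)$. Matching lower bounds show that both rates are exact, and the estimator attains them without knowing $\gamma$. This determines how many covariates root-$N$ estimation can tolerate at each degree of overlap.

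## 1 Introduction

Estimates of the average treatment effect (ATE) from observational data often rest on a parametric propensity score, and a wrong link function leaves a bias that does not vanish. A single-index model with an unknown link guards against this without smoothing in many dimensions. Its value depends on how many covariates it can carry, and on how close to zero or one the propensity score may come.

Liu, Ma and Wang (2018) and Sun, Yan and Li (2021) fit such models by kernel methods. Liu and Qin (2022) use a monotone link and obtain efficiency when the outcome regressions depend on the same index. Huang, Gao and Oka (2025), henceforth HGO, allow an unbounded link on an unbounded support through a Hermite sieve. Their main theorem states root-$N$ normality for the ATE and the variance-weighted ATE. It concerns a fixed dimension and an identified index, its rate conditions require at least three derivatives, and its variance for the ATE generally exceeds the bound of Hahn (1998).

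A second line of work removes conditions on the outcome regressions. Wang and Shah (2024) do so for a sparse logistic propensity score under strict overlap. Gu (2026), building on Gu, Yin, Cai and Fan (2026), extends their cross-sample balancing to general uniformly bounded classes. For a correctly specified class, his remainder is the squared estimation error of that class.

When strict overlap fails, the inverse weights are unbounded (Khan and Tamer, 2010; Ma and Wang, 2020). The closest efficiency results for this case restrict the outcome regression, through a Donsker condition (Hirshberg and Wager, 2021) or a product-rate condition (Dorn, 2025).

In this paper we treat dimension and overlap together, and obtain three results.

1. For a fixed distribution with bounded outcomes, our ATE estimator is efficient as soon as the inverse propensity scores are integrable. If the conditional outcome variances are bounded away from zero, this is exactly the condition for the efficiency bound to be finite. The link need not be continuous, and the index need not be identified (Theorem 1).
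2. We find the minimax risk, up to constants, for every $2\le d\le N$ and every polynomial degree of overlap (Theorem 2). Under weak overlap, the cost of dimension is polynomially larger than the squared estimation error of the index model.
3. Consequently, for tail exponent $1<\gamma<\infty$, root-$N$ estimation is possible if and only if $d=O(N^{(\gamma-1)/(2\gamma)})$. Under strict overlap the condition is $d=O(\sqrt N/\log N)$. By comparison, Su, Mou, Ding and Wainwright (2023) reach roughly $d=N^{2/3}$ with a known logistic link and regular covariates.

Our balancing step is that of Wang and Shah (2024) and Gu (2026). In particular, our estimator of the *weighted* ATE is a cross-fitted version of Gu's, and its upper bounds follow from his method and our entropy bound. The main contributions are the treatment of unbounded weights and the lower bounds.

Several other ideas are borrowed. We estimate the weights by pairwise comparisons, in the manner of $\rho$-estimation (Baraud, Birgé and Sart, 2017). We add the evaluation point to the training sample, as in Forster and Warmuth (2002) and Mourtada and Gaïffas (2022). The proofs use the offset processes of Liang, Rakhlin and Sridharan (2015). The lower bound combines mixtures, as in Robins et al. (2009), with a moment-matching step function in a hidden direction, as in Diakonikolas, Kane and Zarifis (2020).

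Section 2 sets out the model, Section 3 the estimators and Section 4 their properties. Section 5 concludes. Appendix A proves Theorem 1, Appendix B collects preliminary bounds, and Appendix C contains the remaining proofs.

## 2 Model and Identification

### 2.1 Setup

Let $D\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, $Y=Y(D)$ the observed outcome and $X\in\mathbb R^d$ the covariates. Write

$$\pi(X)=\Pr(D=1|X),\quad \upsilon=\pi(1-\pi),\quad \mu_a(X)=\mathbb E[Y(a)|X],\quad \nu(X)=\mathbb E[Y|X].$$

We usually drop the argument $X$. The ATE and the variance-weighted ATE are

$$\Delta=\mathbb E[\mu_1-\mu_0],\qquad \Delta_\omega=\mathbb E[\upsilon(\mu_1-\mu_0)]/\mathbb E\upsilon .$$

### 2.2 Identification of the Treatment Effect

**Assumption 1.** The data are $N$ independent copies of $(Y,X,D)$. Given $X$, the pair $(Y(0),Y(1))$ is independent of $D$. Moreover, $0<\pi(X)<1$.

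Iterated expectations give $\Delta=\mathbb E[(D-\pi)Y/\upsilon]$ and $\Delta_\omega=\mathbb E[(D-\pi)Y]/\mathbb E\upsilon$. Define

$$\varphi=\mu_1-\mu_0-\Delta+\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi},\qquad
\varphi_\omega=\frac{(D-\pi)\{Y-\nu-\Delta_\omega(D-\pi)\}}{\mathbb E\upsilon},$$

and put $\sigma^2=\mathbb E\varphi^2$ and $\sigma_\omega^2=\mathbb E\varphi_\omega^2$. Hahn (1998) shows that $\sigma^2$ is the efficiency bound for $\Delta$ whether or not $\pi$ is known. It is therefore also the bound in the single-index model.

## 3 Estimation

Discarding at most two observations, let $N=3n$ and split the sample into three folds of size $n$. The average over fold $k$ is denoted by $\mathbb P_k$.

### 3.1 Estimation of the Propensity Score

Let $\Lambda(t)=e^t/(1+e^t)$. For $f:\mathbb R\to\mathbb R$, let $V_p(f)=\sup\sum_l|f(t_l)-f(t_{l-1})|^p$, where the supremum is over finite increasing sequences. For $1\le p<2$ and $K\ge1$, set

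$$\mathcal G(p,K)=\Big\{g:\mathbb R\to\mathbb R\ :\ \sup_{b\in\mathbb R}V_p\big(\Lambda(g+b)\big)\le K\Big\}.$$

**Assumption 2.** $\pi(x)=\Lambda(g_0(x'\theta_0))$ for some $g_0\in\mathcal G(p,K)$ and $\theta_0\in\mathbb R^d$.

The class contains every monotone link and every polynomial of degree at most $K$. For suitable $K$, it also contains any link of finite $p$-variation, such as a Hölder function of order $1/p>1/2$ on a bounded interval, extended by constants.

Fix an arm $a\in\{0,1\}$. Write $A=1\{D=a\}$, $\mu=\mu_a$ and $w_*=1/\Pr(A=1|X)$. Since $\mathcal G(p,K)$ is closed under $g\mapsto-g$, for either arm $w_*$ belongs to

$$\mathcal W=\{x\mapsto 1+e^{-g(x'\theta)}: g\in\mathcal G(p,K),\ \theta\in\mathbb R^d\}.$$

For positive $w$ and $\tilde w$, let

$$\psi(w,\tilde w)=\frac{w-\tilde w}{w+\tilde w},\qquad \rho(w,\tilde w)=\frac{(w-\tilde w)^2}{w+\tilde w}.$$

The construction rests on the identities

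$$w-w_*=2w_*\psi(w,w_*)+\rho(w,w_*),\qquad \rho(w,w_*)=(w+w_*)\psi(w,w_*)^2. \tag{1}$$

They split an unbounded weight error into two parts. The first is driven by the bounded function $\psi$ and can be balanced. The second is small in mean.

For a sample $\mathcal S$ of pairs $(X_i,A_i)$ with average $\mathbb P_{\mathcal S}$, define the antisymmetric statistic

$$\mathbb T_{\mathcal S}(w,\tilde w)=\mathbb P_{\mathcal S}\big[A(w-\tilde w)/2-\psi(w,\tilde w)\big].$$

Let $w_{\mathcal S}$ minimize $\sup_{\tilde w\in\mathcal W}\mathbb T_{\mathcal S}(w,\tilde w)$ over $w\in\mathcal W$ to within $1/N$, by a rule that ignores the order of the observations. Our weight estimator is

$$\hat w(x)=w_{\mathcal S(x)}(x),\qquad \mathcal S(x)=\text{fold 1 together with the extra pair }(x,1). \tag{2}$$

For the weighted ATE, let $\hat\pi$ minimize $\mathbb P_1(D-f)^2$ over $f\in\{1/w:w\in\mathcal W\}$ to within $1/N$.

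These criteria involve finitely many function values, which step links can match. The selections can therefore be taken universally measurable. Expectations of suprema are read as outer expectations where necessary.

### 3.2 Estimation Procedure

The procedure uses a level $B>0$ and an exponent $q\ge2$, both specified in Assumption 3.

**Algorithm 1.**

(i) Clip all outcomes to $[-B,B]$. From fold 1, compute $\hat\pi$ and the weights $\hat w_0,\hat w_1$ of the two arms.

(ii) Consider three choices of a target $m_*$, a pseudo-outcome $Z$ and a class $\mathcal F$.

| Case | $m_*$ | $Z$ | $\mathcal F$ |
|---|---|---|---|
| arm $a=0,1$ | $\mu_a$ | $A\hat w_aY$ | $\{\psi(\hat w_a,w):w\in\mathcal W\}$ |
| weighted | $\nu$ | $Y$ | $\{1/w-\hat\pi:w\in\mathcal W\}$ |

For a vector $m$ indexed by fold 3, define the imbalance

$$J(m)=\sup_{f\in\mathcal F}\big\{|\mathbb P_2Zf-\mathbb P_3mf|-B\,\mathbb P_3f^2\big\}_+ .$$

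Take a pilot $\tilde m\in[-B,B]^n$ computed from folds 1 and 2 and the covariates of fold 3. Solve the convex problem

$$\hat m=\arg\min_{m\in[-B,B]^n}\ J(m)+N^{-1/2}\,\mathbb P_3|m-\tilde m|^q. \tag{3}$$

Call the three solutions $\hat m_0$, $\hat m_1$ and $\hat m_\omega$.

(iii) Rotate the folds cyclically, so that every unit receives fitted values. With $\mathbb P_N$ the full-sample average and

$$\hat\Gamma=\hat m_1-\hat m_0+D\hat w_1(Y-\hat m_1)-(1-D)\hat w_0(Y-\hat m_0),$$

set

$$\hat\Delta=\mathbb P_N\hat\Gamma,\qquad \hat\Delta_\omega=\frac{\mathbb P_N(D-\hat\pi)(Y-\hat m_\omega)}{\mathbb P_N(D-\hat\pi)^2}\ \text{ clipped to }[-3B,3B].$$

The pilot is needed for efficiency only. When $d$ is fixed, the following choice suffices.

**Algorithm 2.** Let $\ell=\lceil\sqrt{\log N}\,\rceil$. Partition $\mathbb R^d$ into the dyadic cubes of side $2^{-\ell}$ in $[-\ell,\ell)^d$ and one exterior cell. If $X_i$ lies in the cell $\Omega$, let $\tilde m_i$ be $\mathbb P_2[Z1_\Omega]/\mathbb P_3[1_\Omega]$ clipped at $\pm\min(B,\log N)$.

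## 4 Asymptotic Properties

The distribution, $d$ and $K$ may depend on $N$, while $p$ and $q$ are fixed. Define

$$H(\delta)=(K\delta^{-p}+d)\log(eK/\delta),\qquad \Phi(z)=\min\Big\{1,\inf_{0<\delta\le1}\big[\delta^2+H(\delta)/z\big]\Big\},$$

$$u_j=\Pr(\upsilon\le2^{-j}),\qquad R_N=\sum_{j\ge0}u_j\,\Phi(Nu_j2^{-j}).$$

Terms with $u_j=0$ are zero. The quantity $\Phi(z)$ bounds the squared error of learning the index model from $z$ observations. In $R_N$, each level of overlap contributes its mass times the error at its own effective sample size. Each term is nondecreasing in $u_j$, and $R_N\ge\Phi(N)\ge1/N$.

**Lemma 1.** *Under Assumptions 1 and 2, for an observation independent of fold 1,*

$$\mathbb E[A\rho(\hat w,w_*)]\le CR_N,\qquad \mathbb E(\hat\pi-\pi)^2\le C\Phi(N),$$

*where $C$ depends only on $p$.*

Fix $L\ge8$. We say that overlap has *exponent* $\gamma\in(0,\infty)$ if $\Pr(\upsilon\le t)\le(Lt)^\gamma$ for all $t>0$. It has exponent $\infty$ if $\upsilon\ge1/L$, which implies every finite exponent. Put

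$$\zeta_\gamma=(d/N)^{\gamma/(1+\gamma)}\quad(\gamma<\infty),\qquad \zeta_\infty=(d/N)\log(eN/d).$$

**Lemma 2.** *Fix $K$ and $\gamma$, and let $d\le N$. There are $\kappa>1/2$ and $C$, depending only on $(p,K,L,\gamma)$, such that the following hold.*

*(a) $\Phi(N)\le C(N^{-\kappa}+\zeta_\infty)$.*

*(b) If overlap has exponent $\gamma$, then $R_N\le C(N^{-\kappa}+\zeta_\gamma)$.*

*(c) For a fixed distribution with $\mathbb E[1/\upsilon]<\infty$, we have $R_N=o(N^{-1/2})$.*

The limit theory needs one more assumption.

**Assumption 3.**

(a) One of the following holds.

- $|Y(0)|,|Y(1)|\le B$ for a constant $B$. In this case $q=2$ and $s=1$.
- For some $q>2$, $|Y(0)|^q$ and $|Y(1)|^q$ are uniformly integrable. In this case $B=N^{1/(2q-2)}$ and $s=q/(q-2)$.

(b) The pilots used by the estimator satisfy $e_N:=\mathbb E\,\mathbb P_3|\tilde m-m_*|^q\to0$.

Part (b) asks for no rate. By the next lemma, it places no restriction on fixed outcome regressions.

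**Lemma 3.** *Let Assumptions 1, 2 and 3(a) hold. Suppose that $d$ and the law of $(X,Y(0),Y(1))$ are fixed, and that $\pi(X)$ converges in probability. Then the pilot of Algorithm 2 for $\nu$ satisfies Assumption 3(b). So do the pilots for $\mu_0$ and $\mu_1$, if $\mathbb E\upsilon^{-s}$ is bounded and $B\sqrt NR_N\to0$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If Assumption 3 holds, $\liminf\mathbb E\upsilon>0$ and $B\sqrt N\Phi(N)\to0$, then*

$$\sqrt N(\hat\Delta_\omega-\Delta_\omega)=\sqrt N\,\mathbb P_N\varphi_\omega+o_P(1).$$

*(b) If Assumption 3 holds, $\upsilon^{-s}$ is uniformly integrable and $B\sqrt NR_N\to0$, then*

$$\sqrt N(\hat\Delta-\Delta)=\sqrt N\,\mathbb P_N\varphi+o_P(1).$$

*In (a) and (b), the left side divided by $\sigma_\omega$, respectively $\sigma$, converges to $\mathcal N(0,1)$ if the divisor stays away from zero.*

*(c) Suppose that the distribution and $K$ are fixed, the potential outcomes are bounded by $B$, $q=2$, and the pilots come from Algorithm 2. Then $\sqrt N(\hat\Delta_\omega-\Delta_\omega)\to_D\mathcal N(0,\sigma_\omega^2)$. If also $\mathbb E[1/\upsilon]<\infty$, then*

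$$\sqrt N(\hat\Delta-\Delta)\to_D\mathcal N(0,\sigma^2).$$

**Remark 1.** The variances in Theorem 1 of HGO are those that their estimators would have if $\pi$ were known. For the ATE, with $U=Y-(D-\pi)\Delta$, their variance is $\mathbb E[(D-\pi)^2U^2/\upsilon^2]$. Since $(D-\pi)^2=\upsilon+(1-2\pi)(D-\pi)$,

$$\frac{(D-\pi)U}{\upsilon}=\varphi+\frac{D-\pi}{\upsilon}\,h,\qquad h=(1-\pi)\mu_1+\pi\mu_0-(1-2\pi)\Delta .$$

The two terms are orthogonal, so their variance exceeds ours by $\mathbb E[h^2/\upsilon]$.

We do not rely on their theorem, because the first stage cannot be neglected in general. If the sieve contains a constant, the likelihood equations make the propensity residuals sum to zero. Their weighted estimator is then unchanged when a constant is added to $Y$, whereas its stated variance grows without bound in that constant.

The links of HGO may oscillate without limit in the tails, so they need not lie in a fixed class $\mathcal G(p,K)$. They are covered by letting $K$ grow. The density bound below is used in HGO's consistency proof. The moment conditions are our own.

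**Corollary 1.** *Consider a fixed distribution satisfying Assumption 1 with $\pi(x)=\Lambda(g_0(x'\theta_0))$. Suppose that*

- *$g_0$ has $r\ge3$ weak derivatives and $\int g_0^{(r)}(t)^2e^{-t^2/2}dt<\infty$;*
- *$X'\theta_0$ has a density bounded by a multiple of $e^{-t^2/2}$;*
- *both potential outcomes have $q>10$ moments.*

*Use $p=1$, $K=N^{1/(2r)}\log N$, $B=N^{1/(2q-2)}$ and Algorithm 2. Then the conclusion of Theorem 1(a) holds. The conclusion of Theorem 1(b) holds if, in addition, $\mathbb E\upsilon^{-\gamma}<\infty$ for some $\gamma$ with*

$$\Big(1-\frac1{2r}\Big)\frac{\gamma}{1+\gamma}>\frac q{2q-2}.$$

We now turn to optimality. Let $\mathcal P_\gamma$ be the set of distributions that satisfy Assumptions 1 and 2, have $|Y(0)|,|Y(1)|\le1$, and have overlap exponent $\gamma$.

**Theorem 2.** *Fix $p\in[1,2)$, $K\ge3$, $L\ge8$ and $\gamma\in(0,\infty]$. Let $N\ge6$ and $2\le d\le N$. Below, the infima are over all estimators, and the constants depend only on $(p,K,L,\gamma)$.*

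*(a) For the weighted ATE,*

$$\inf_{\tilde\Delta}\sup_{\mathcal P_\gamma}\mathbb E|\tilde\Delta-\Delta_\omega|\asymp N^{-1/2}+\frac dN\log\frac{eN}d .$$

*(b) For the ATE,*

$$\inf_{\tilde\Delta}\sup_{\mathcal P_\gamma}\mathbb E|\tilde\Delta-\Delta|\asymp
\begin{cases}
N^{-1/2}+(d/N)\log(eN/d), & \gamma=\infty,\\
N^{-1/2}+(d/N)^{\gamma/(1+\gamma)}, & \gamma\notin\{1,\infty\},\\
\sqrt{(d+\log N)/N}, & \gamma=1.
\end{cases}$$

*Algorithm 1, with $B=1$, $q=2$ and any pilots, attains the rates in (a) and (b) for all $\gamma$ simultaneously.*

*(c) Let $\gamma>1$, and consider sequences in $\mathcal P_\gamma$ with $\liminf\sigma>0$. If $\sqrt N\zeta_\gamma\to0$, then $\sqrt N(\hat\Delta-\Delta)/\sigma\to_D\mathcal N(0,1)$ along every such sequence with consistent pilots. If $\sqrt N\zeta_\gamma\not\to0$, no estimator has this limit along all such sequences, even among those for which the zero pilot is consistent.*

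For example, at $\gamma=2$ the efficiency bound is finite, yet root-$N$ estimation of the ATE requires $d=O(N^{1/4})$. The weighted ATE still tolerates $d$ of order $\sqrt N/\log N$.

**Remark 2.** The range $p<2$ cannot be extended past $2$. With one covariate, Robins et al. (2009) show that root-$N$ estimation is impossible when the Hölder orders of the propensity score and the outcome regression sum to less than $1/2$. We leave the case $p=2$ open.

For inference, let

$$\hat\sigma^2=\mathbb P_N(\hat\Gamma-\hat\Delta)^2,\qquad
\hat\sigma^2_\omega=\frac{\mathbb P_N(D-\hat\pi)^2\{Y-\hat m_\omega-\hat\Delta_\omega(D-\hat\pi)\}^2}{\{\mathbb P_N(D-\hat\pi)^2\}^2}.$$

**Proposition 1.** *Under the conditions of Theorem 1(a), $\hat\sigma_\omega^2-\sigma_\omega^2\to_P0$. Under those of Theorem 1(b), $\hat\sigma^2-\sigma^2\to_P0$.*

## 5 Conclusion

A single-index propensity score is enough for efficient estimation of the ATE, with no model for the outcomes and no trimming of the weights. In fixed dimension with bounded outcomes, integrable inverse weights suffice. As the dimension grows, the degree of overlap sets an exact limit on the number of covariates.

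The results have some limitations. The estimator needs upper bounds on $p$ and $K$, and we claim no polynomial-time implementation. The exact minimax rates concern bounded outcomes. With growing $d$, efficiency requires a consistent pilot, although the optimal rate does not.

## Appendix A: Proof of Theorem 1

We write $Pf$ for the expectation over a new observation, with estimated functions held fixed. Constants depend only on $p$ and $q$. Let

$$\Omega_j=\{2^j\le w_*<2^{j+1}\},\qquad j\ge0.$$

Since $\upsilon\le1/w_*$, we have $P(\Omega_j)\le u_j$. Put

$$\hat\psi=\psi(\hat w,w_*),\qquad \hat\rho=\rho(\hat w,w_*),\qquad \mathcal D=P[A\hat\rho]=P[\hat\rho/w_*].$$

By (1) and Lemma 1,

$$P\hat\psi^2\le\mathcal D,\qquad \mathbb E\mathcal D\le CR_N. \tag{A.1}$$

Steps 1 to 3 concern one rotation of the folds and assume $|Y(0)|,|Y(1)|\le B$.

**Step 1: the targets are nearly balanced.** We show that

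$$\mathbb EJ(\mu)\le CBR_N,\qquad \mathbb EJ(\nu)\le CB\Phi(N). \tag{A.2}$$

By scaling, take $B=1$. Condition on fold 1. Let $\bar w$ be $\hat w$ clipped to $[w_*/2,2w_*]$, and let $\mathcal O=\{\hat w\ne\bar w\}$. On $\mathcal O$ we have $|\hat\psi|\ge1/3$, so $\hat w+w_*\le9\hat\rho$. Replacing $\hat w$ by $\bar w$ in both $Z$ and $\mathcal F$ changes $J(\mu)$ by at most

$$\mathbb P_2[A(\hat w+2w_*)1_{\mathcal O}]+3\,\mathbb P_31_{\mathcal O}.$$

The conditional mean of this quantity is at most $5P[A(\hat w+w_*)1_{\mathcal O}]\le45\mathcal D$.

Now let $f=\psi(\bar w,w)$ and $\xi=Y\bar w/(2w_*)\in[-1,1]$. Then

$$\mathbb P_2[A\bar wYf]-\mathbb P_3[\mu f]=2(\mathbb P_2-P)[Aw_*\xi f]-(\mathbb P_3-P)[\mu f]+P[(\bar w/w_*-1)\mu f].$$

The function $\rho(\cdot,w_*)$ increases as its argument moves away from $w_*$. Hence

$$(\bar w/w_*-1)^2\le3\rho(\bar w,w_*)/w_*\le3\hat\rho/w_*,$$

and the last term of the decomposition is at most $Pf^2/4+3\mathcal D$ in absolute value.

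Apply Lemma B.3(i) with $c=1/4$ on folds 2 and 3. Uniformly in $w\in\mathcal W$, we obtain

$$|\mathbb P_2[A\bar wYf]-\mathbb P_3[\mu f]|-\mathbb P_3f^2\le 2M_2+M_3+3\mathcal D,$$

where $M_2,M_3\ge0$ have conditional means at most $CR_N$. With (A.1), this proves the first bound in (A.2).

For the second bound, note that $\mathbb P_2Yf-\mathbb P_3\nu f=(\mathbb P_2-P)Yf-(\mathbb P_3-P)\nu f$, and apply Lemma B.3(ii) with $\bar\pi=\hat\pi$ and $c=1/2$.

**Step 2: properties of $\hat m$.** The target $m_*$ is feasible in (3). Comparing objective values gives

$$\mathbb EJ(\hat m)\le\mathbb EJ(m_*)+N^{-1/2}e_N,\qquad
\mathbb E\,\mathbb P_3|\hat m-m_*|^q\le2^q\{e_N+\sqrt N\,\mathbb EJ(m_*)\}. \tag{A.3}$$

By the definition of $J$, every $f\in\mathcal F$ satisfies

$$|\mathbb P_3f(m_*-\hat m)|\le J(m_*)+J(\hat m)+2B\,\mathbb P_3f^2. \tag{A.4}$$

**Step 3: finite-sample expansions.** Let $\mathcal C$ be the $\sigma$-field generated by folds 1 and 2 and the covariates of fold 3. All fitted values on fold 3 are $\mathcal C$-measurable. For one arm,

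$$\mathbb P_3[\hat m+A\hat w(Y-\hat m)]=\mathbb P_3[\mu+Aw_*(Y-\mu)]+T_1+T_2, \tag{A.5}$$

where

$$T_1=\mathbb P_3(1-Aw_*)(\hat m-\mu),\qquad T_2=\mathbb P_3A(\hat w-w_*)(Y-\hat m).$$

Given $\mathcal C$, the summands of $T_1$ are independent and centered. Therefore

$$n\,\mathbb ET_1^2\le\mathbb E\,\mathbb P_3w_*(\hat m-\mu)^2. \tag{A.6}$$

Let $\eta=Aw_*(Y-\hat m)-(\mu-\hat m)$. Given $\mathcal C$, the $\eta_i$ are independent and centered, with

$$\mathbb E[|\eta_i|\mid\mathcal C]\le4B,\qquad \mathbb E[\eta_i^2\mid\mathcal C]\le4B^2w_*(X_i). \tag{A.7}$$

By (1),

$$T_2=2\,\mathbb P_3\hat\psi\eta+2\,\mathbb P_3\hat\psi(\mu-\hat m)+\mathbb P_3A\hat\rho(Y-\hat m).$$

The third term has mean absolute value at most $2B\,\mathbb E\mathcal D$. The second is controlled by (A.4), because $\hat\psi\in\mathcal F$. For the first, (A.7) gives

$$\mathbb E|\mathbb P_3\hat\psi\eta1_{\Omega_j}|\le B\min\Big\{4u_j,\ 2\big(2^{j+1}\mathbb E[\hat\psi^21_{\Omega_j}]/n\big)^{1/2}\Big\}
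\le B\,\mathbb E[\hat\psi^21_{\Omega_j}]+CB\min\{u_j,2^j/N\}.$$

Since $H\ge1$, we have $\sum_j\min\{u_j,2^j/N\}\le R_N$. Summing over $j$ and using (A.1)–(A.3),

$$\mathbb E|T_2|\le C(BR_N+N^{-1/2}e_N). \tag{A.8}$$

For the weighted ATE,

$$\mathbb P_3(D-\hat\pi)(Y-\hat m)-\mathbb P_3(D-\pi)(Y-\nu)
=\mathbb P_3(D-\pi)(\nu-\hat m)+\mathbb P_3(\pi-\hat\pi)(Y-\nu)+\mathbb P_3(\pi-\hat\pi)(\nu-\hat m).$$

The first two terms on the right are averages of conditionally independent centered variables. The bound (A.4) applies to the third. By Lemma 1, (A.2) and (A.3), the right side has mean absolute value at most

$$C\Big\{\big(\mathbb E\,\mathbb P_3(\hat m-\nu)^2/N\big)^{1/2}+B\Phi(N)+N^{-1/2}e_N\Big\}. \tag{A.9}$$

Expanding the square and conditioning in the same way gives

$$\mathbb E\big|\mathbb P_3(D-\hat\pi)^2-\mathbb P_3(D-\pi)^2\big|\le C\Phi(N). \tag{A.10}$$

**Step 4: limits.** Apply Steps 1 to 3 to the clipped potential outcomes. If $q>2$, uniform integrability gives

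$$\mathbb E\big[|Y(a)|1\{|Y(a)|>B\}\big]=o(B^{1-q})=o(N^{-1/2}).$$

Clipping thus moves each estimand by $o(N^{-1/2})$. It moves the outcomes and the targets by $o(1)$ in $L_q$, so Assumption 3(b) is preserved. By Hölder's inequality, with $1/s+2/q=1$, it moves the relevant influence function by $o(1)$ in $L_2$. We may therefore ignore clipping.

By (A.2) and (A.3), $\mathbb E\,\mathbb P_3|\hat m-m_*|^q\to0$. Part (a) now follows from (A.9) and (A.10), after averaging over the rotations and using $\mathbb P_N(D-\pi)^2-\mathbb E\upsilon\to_P0$.

For part (b), the right side of (A.6) tends to zero. When $q>2$, this follows from Hölder's inequality. When $q=2$, it follows from boundedness and the uniform integrability of $w_*$. Together with (A.8), this gives $T_1+T_2=o_P(N^{-1/2})$. Average (A.5) over the rotations and subtract one arm from the other.

The variables $w_*(Y(a)-\mu)^2$ are uniformly integrable, by boundedness if $q=2$ and by Young's inequality if $q>2$. The variables $w_*|Y(a)-\mu|$ are tight. Integrating out $A$ then shows that $\{Aw_*(Y-\mu)\}^2$, and hence $\varphi^2$, is uniformly integrable. Under (a), so is $\varphi_\omega^2$. The Lindeberg theorem gives the normal limits.

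Part (c) follows from (a) and (b) by Lemma 2(a), Lemma 2(c) and Lemma 3. ∎

## Appendix B: Preliminary Properties of the Single-Index Class

Constants in this appendix depend only on $p$ and, where indicated, on $c$. Entropy bounds for monotone index models under conditions on the design appear in Balabdaoui, Durot and Jankowski (2019). We need a bound that holds for every design and in which dimension and link complexity add.

**Lemma B.1.** *Consider the functions $x\mapsto\phi(x'\theta)$ with $\theta\in\mathbb R^d$, $\phi:\mathbb R\to[0,1]$ and $V_p(\phi)\le K$. For any points $x_1,\dots,x_v$ and any $\epsilon\in(0,1]$, their $\epsilon$-covering number in the empirical $L_2$ norm is at most $\exp\{CH(\epsilon)\}$.*

*Proof.* Put $k=\lceil K\epsilon^{-p}\rceil$, $h=\epsilon^2/k$ and $\alpha=\epsilon^2h$. Let $\mathrm{rk}_\theta(i)$ be the rank of $x_i'\theta$, with ties broken by $i$. This is the ranking by $x_i'\theta+ti$ for small $t>0$. The sets $\{(i,l):\mathrm{rk}_\theta(l)\le\mathrm{rk}_\theta(i)\}$ are therefore traces of homogeneous halfspaces in $\mathbb R^{d+1}$, and have VC dimension at most $d+1$.

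By Haussler (1995), a class of VC dimension $V$ has an $\alpha$-net of at most $e(V+1)(2e/\alpha)^V$ of its members in $L_1$ of any probability measure. Apply this to the uniform measure on pairs. We obtain $(C/\alpha)^{Cd}$ rankings such that each $\mathrm{rk}_\theta$ has one of them, $\overline{\mathrm{rk}}$, with

$$\sum_i|\mathrm{rk}_\theta(i)-\overline{\mathrm{rk}}(i)|\le\alpha v^2 .$$

Read the values $\phi(x_i'\theta)$ in rank order. Start a new block whenever the value differs by more than $\epsilon$ from the first value of the current block. There are at most $k$ cuts. Hence $\phi(x_i'\theta)$ is within $2\epsilon$ of $F(\mathrm{rk}_\theta(i))$, where

$$F(t)=y_{\#\{l:\,t_l<t\}},$$

the levels $y_0,\dots,y_k$ lie in $\epsilon\mathbb Z\cap[0,1]$, and $t_1,\dots,t_k$ are half-integers in $[1/2,v+1/2]$. Define $\bar F$ by rounding each $t_l$ down to a multiple of $hv$.

We have $F(\mathrm{rk}_\theta(i))=\bar F(\overline{\mathrm{rk}}(i))$ unless the two ranks differ by more than $hv$, or $\mathrm{rk}_\theta(i)$ is within $2hv$ of some $t_l$. At most $4b$ integers lie within distance $b$ of a half-integer. The fraction of exceptional indices is thus at most $\alpha/h+8kh=9\epsilon^2$.

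The vectors $\bar F\circ\overline{\mathrm{rk}}$ therefore form a $5\epsilon$-net. Their number is at most

$$(2/\epsilon)^{k+1}(3/h)^k(C/\alpha)^{Cd}\le\exp\{CH(\epsilon)\}.$$

Rescaling $\epsilon$, and moving the net into the class, changes only $C$. ∎

**Lemma B.2.** *Let $\mathbb P$ be the empirical measure of $n$ independent observations $o_i$ with law $P$. Let $\mathcal H$ consist of functions $h(o)=\Psi(o,\phi(x'\theta))$, with $(\phi,\theta)$ as in Lemma B.1 and $\Psi(o,\cdot)$ a fixed 64-Lipschitz map. Suppose that $|h|\le1_\Omega$ for an event $\Omega$. Then, for $0<c\le1$,*

$$\mathbb E\sup_{h\in\mathcal H}\big\{|(\mathbb P-P)h|-c(\mathbb P+P)h^2\big\}_+\le C_c\,P(\Omega)\,\Phi\big(nP(\Omega)\big).$$

*Proof.* The bound $2P(\Omega)$ is immediate. For the other bound, add the zero function to $\mathcal H$. Introduce an independent sample by Jensen's inequality, and swap observations between the two samples at random. This bounds the left side by

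$$\frac2n\,\mathbb E\sup_h\Big\{\Big|\sum_i\varepsilon_ih(o_i)\Big|-c\sum_ih(o_i)^2\Big\},$$

where the $\varepsilon_i$ are independent random signs.

Condition on the data, and let $v$ be the number of observations in $\Omega$. On these points, take a $\delta$-net of log-cardinality at most $CH(\delta)$. Each member satisfies

$$\mathbb E_\varepsilon\exp\Big\{\pm c\sum_i\varepsilon_ih(o_i)-\frac{c^2}2\sum_ih(o_i)^2\Big\}\le1.$$

So the expected maximum over the net, with $c/2$ in place of $c$, is at most $CH(\delta)/c$.

Replacing $h$ by its nearest net point, and $c$ by $c/2$, costs at most $cv\delta^2$ in the quadratic term. By Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8), the expected cost in the linear term is at most

$$C\sqrt v\int_0^\delta\sqrt{H(\epsilon)}\,d\epsilon\le C\delta\sqrt{vH(\delta)}.$$

Here we used $H(t\delta)\le t^{-p}\log(e/t)H(\delta)$ for $t\le1$, and $p<2$. The total is at most $C_c\{v\delta^2+H(\delta)\}$. Use $\mathbb Ev=nP(\Omega)$ and minimize over $\delta$. ∎

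**Lemma B.3.** *Let $\mathbb P$ be the empirical measure of $n$ or $n+1$ observations. Let $\xi$ be a fixed function of an observation with $|\xi|\le1$, and let $0<c\le1$. Consider either of two cases.*

*(i) $G\in\{1,Aw_*\}$, $f_w=\psi(\bar w,w)$ for a fixed function $\bar w$ with $1/2\le\bar w/w_*\le2$, and $R=R_N$.*

*(ii) $G=1$, $f_w=1/w-\bar\pi$ for a fixed function $\bar\pi$ with values in $[0,1]$, and $R=\Phi(N)$.*

*There is a random variable $M\ge0$ with $\mathbb EM\le C_cR$ such that, for all $w\in\mathcal W$,*

$$|(\mathbb P-P)G\xi f_w|+|(\mathbb P-P)Gf_w^2|\le c\,Pf_w^2+M.$$

*Proof.* Consider case (i) on $\Omega_j$. For $w=1+e^{-g}$, put

$$\phi=\Lambda(g+j\log2)=\frac{2^j}{2^j+w-1},$$

so that $V_p(\phi)\le K$. Since $2^{j-1}\le\bar w\le2^{j+2}$ on $\Omega_j$,

$$\Big|\frac{\partial\psi(\bar w,w)}{\partial\phi}\Big|=\frac{2\bar w}{2^j}\Big(\frac{2^j+w-1}{\bar w+w}\Big)^2\le32 .$$

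If $G=Aw_*$, write $G1_{\Omega_j}=2^{j+1}G_j$. Then $0\le G_j\le1$, and $G_j$ vanishes outside an event of probability at most $2^{-j}u_j$. Apply Lemma B.2, with constant $c/8$, to $h=G_j\xi f_w$ and to $h=G_jf_w^2$. Both satisfy $h^2\le G_jf_w^2$. After multiplication by $2^{j+1}$, the resulting bound is $C_cu_j\Phi(Nu_j2^{-j})$.

If $G=1$, apply Lemma B.2 directly with $\Omega=\Omega_j$. This gives $C_cu_j\Phi(Nu_j)$, which is no larger.

Let $S_w$ denote the left side of the claimed inequality. Summing over $j$ gives

$$S_w\le\frac c4(\mathbb P+P)Gf_w^2+M_0\quad\text{for all }w,\qquad \mathbb EM_0\le C_cR .$$

In case (ii), the same inequality follows from Lemma B.2 with $\Omega$ the whole space. Finally, $\mathbb E[G|X]=1$ implies $(\mathbb P+P)Gf_w^2\le2Pf_w^2+S_w$. Rearrange and take $M=4M_0/3$. ∎

## Appendix C: Proofs of the Remaining Results

### Proof of Lemma 1

Let $\mathcal S$ consist of fold 1 and one further observation $(X,A)$. Write $f_w=\psi(w,w_*)$. By (1),

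$$\mathbb T_{\mathcal S}(w,w_*)=\tfrac12\mathbb P_{\mathcal S}A\rho(w,w_*)+\mathbb P_{\mathcal S}(Aw_*-1)f_w .$$

We have $P(Aw_*-1)f_w=0$. Apply Lemma B.3(i) with $\bar w=w_*$, $c=1/16$ and both choices of $G$. It yields $M\ge0$ with $\mathbb EM\le CR_N$ such that, for all $w$,

$$|\mathbb P_{\mathcal S}(Aw_*-1)f_w|\le\tfrac14\mathbb P_{\mathcal S}Aw_*f_w^2+M\le\tfrac14\mathbb P_{\mathcal S}A\rho(w,w_*)+M .$$

Hence $\mathbb T_{\mathcal S}(w,w_*)\ge\frac14\mathbb P_{\mathcal S}A\rho(w,w_*)-M$. By antisymmetry, $\sup_w\mathbb T_{\mathcal S}(w_*,w)\le M$. The definition of $w_{\mathcal S}$ then gives

$$\tfrac14\mathbb P_{\mathcal S}A\rho(w_{\mathcal S},w_*)-M\le\mathbb T_{\mathcal S}(w_{\mathcal S},w_*)\le M+1/N .$$

On the event $A=1$, definition (2) gives $\hat w(X)=w_{\mathcal S}(X)$. By exchangeability,

$$\mathbb E[A\rho(\hat w,w_*)]=\mathbb E\,\mathbb P_{\mathcal S}A\rho(w_{\mathcal S},w_*)\le CR_N .$$

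For the second claim, $f=\hat\pi-\pi$ satisfies $\mathbb P_1f^2\le2\mathbb P_1(D-\pi)f+1/N$. Lemma B.3(ii), with $\bar\pi=\pi$, $\xi=D-\pi$ and $c=1/4$, gives $Pf^2\le\frac12Pf^2+2M+1/N$ with $\mathbb EM\le C\Phi(N)$. ∎

### Proof of Lemma 2

Let $\beta=\gamma/(1+\gamma)$, with $\beta=1$ if $\gamma=\infty$. Choose $\bar p\in(p,2)$ such that $\kappa=2/(2+\bar p)$ differs from $\beta$. Then $H(\delta)\le C\{\delta^{-\bar p}+d\log(e/\delta)\}$. Taking $\delta^2=\max(z^{-\kappa},d/z)$ when $z\ge d$, we get

$$\Phi(z)\le C\min\{1,z^{-\kappa}\}+C\min\{1,(d/z)\log(e+z/d)\}. \tag{C.1}$$

This proves (a). It also proves (b) for $\gamma=\infty$, since then only boundedly many $u_j$ are nonzero.

For $\gamma<\infty$, put $z_j=N2^{-j(1+\gamma)}$. Monotonicity gives

$$R_N\le C\sum_{j\ge0}(z_j/N)^\beta\,\Phi(z_j). \tag{C.2}$$

The $z_j$ form a geometric sequence. The first part of (C.1) thus contributes at most $C(N^{-\kappa}+N^{-\beta})$. The terms from the second part decay geometrically on both sides of $z_j=d$, and contribute at most $C(d/N)^\beta$. This proves (b).

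For (c), $d$ is fixed, so $\Phi(z)\le C\min\{1,z^{-\kappa}\}$. Integrability of $1/\upsilon$ implies $b_j:=2^ju_j\to0$. With $t_j=2^j/\sqrt N$,

$$\sqrt NR_N\le C\sum_j\min\{b_j/t_j,\ b_j^{1-\kappa}t_j^{2\kappa-1}\}\le C\sum_jb_j^{1-\kappa}\min\{t_j^{-1},t_j^{2\kappa-1}\}.$$

Since $\kappa>1/2$, the factors $\min\{t_j^{-1},t_j^{2\kappa-1}\}$ have a sum bounded uniformly in $N$. Each of them tends to zero for fixed $j$. As $b_j\to0$, the right side tends to zero. ∎

### Proof of Lemma 3

The target $m_*$ and its version $m_*^B$ for clipped outcomes converge in $L_q$ to the same fixed function. Let $\bar m$ be the conditional mean of $m_*^B$ given the cell, and let $\check m$ be $\bar m$ clipped at $\pm\min(B,\log N)$. The partitions are nested and generate the Borel sets. Martingale convergence therefore gives $\mathbb E|\check m-m_*|^q\to0$.

Let $Z_*=Y$ in the weighted case and $Z_*=Aw_*Y$ otherwise, with $Y$ clipped. Then $PZ_*1_\Omega=P\bar m1_\Omega$ for each cell, and $PZ_*^2$ is bounded. There are $N^{o(1)}$ cells. By the Cauchy–Schwarz inequality,

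$$\mathbb E\,\mathbb P_3|\tilde m-\check m|\le\sum_\Omega\mathbb E|\mathbb P_2Z1_\Omega-\mathbb P_3\bar m1_\Omega|\le\mathbb E|Z-Z_*|+N^{-1/2+o(1)}.$$

In the weighted case, $Z=Z_*$. Otherwise, (1) and (A.1) give

$$\mathbb E|Z-Z_*|\le CB(\sqrt{R_N}+R_N)=O(B^{1/2}N^{-1/4}).$$

In both cases $\mathbb E\,\mathbb P_3|\tilde m-\check m|$ is bounded by a negative power of $N$. Since $|\tilde m-\check m|\le2\log N$, we conclude that $\mathbb E\,\mathbb P_3|\tilde m-\check m|^q\to0$. ∎

### Proof of Corollary 1

Put $t_N=\sqrt{2\log N}$ and $g_N=g_01_{[-t_N,t_N]}$. We first show that $g_N\in\mathcal G(1,K)$ for large $N$.

Divide $[-t_N,t_N]$ into $k=\lceil t_NN^{1/(2r)}\rceil$ intervals of common length $h\le2N^{-1/(2r)}$. On an interval $I$, Taylor's formula gives $g_0=Q+\eta$, where $Q$ is a polynomial of degree less than $r$ and

$$\int_I|\eta'|\le v_I:=h^{r-1}\int_I|g_0^{(r)}|.$$

Split $I$ into at most $1+v_I$ pieces, on each of which $\int|\eta'|\le1$. Since $|(\log\Lambda')'|\le1$, on such a piece we have $\Lambda'(g_0+b)\le e\Lambda'(Q+\tilde b)$ for some constant $\tilde b$. The variation of $\Lambda(g_0+b)$ on the piece is thus at most $e(r-1)+1$.

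The Cauchy–Schwarz inequality gives $\int_{-t_N}^{t_N}|g_0^{(r)}|\le C\sqrt N$. Uniformly in $b$, therefore,

$$V_1(\Lambda(g_N+b))\le2+C(k+h^{r-1}\sqrt N)\le CN^{1/(2r)}\sqrt{\log N}=o(K).$$

Now replace $g_0$ by $g_N$, keeping the law of $(X,Y(0),Y(1))$. This can only increase $\upsilon$. Let $\bar K=K\log N$. For $\bar K\le z\le N$, choose $\delta=(\bar K/z)^{1/3}$. This shows that $\Phi(z)\le C\min\{1,(\bar K/z)^{2/3}\}$ for all $z\le N$. Hence $\Phi(N)\le C(\bar K/N)^{2/3}$. If $\mathbb E\upsilon^{-\gamma}<\infty$, Markov's inequality and (C.2) also give

$$R_N\le C(\bar K/N)^{\min\{2/3,\ \gamma/(1+\gamma)\}}\log N .$$

We have $B\sqrt N=N^{q/(2q-2)}$ and $q/(2q-2)<5/9\le\frac23(1-\frac1{2r})$. The rate conditions of Theorem 1 follow. The condition on $\gamma$ also implies $\gamma>s$. So Lemma 3 and Theorem 1 apply to the modified laws.

Finally, $\Pr(|X'\theta_0|>t_N)=o(1/N)$. The original and modified samples can thus be coupled to agree, together with their propensity scores, with probability tending to one. The modification leaves $\Delta$ unchanged. By Hölder's inequality, it moves $\Delta_\omega$ and $\mathbb E\upsilon$ by $o(N^{-1/2})$. The expansions therefore hold under the original law. ∎

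### Proof of Theorem 2

**Upper bounds.** For any pilot, $e_N\le4$. On $\mathcal P_\gamma$, $\mathbb E\upsilon$ is bounded away from zero. By (A.9), (A.10) and Lemma 2(a), the numerator and denominator of $\hat\Delta_\omega$ estimate $\Delta_\omega\mathbb E\upsilon$ and $\mathbb E\upsilon$ with mean absolute error $O(N^{-1/2}+\zeta_\infty)$. The event that the denominator falls below $\mathbb E\upsilon/2$ has probability of the same order, and $\hat\Delta_\omega$ is bounded. This gives the upper bound in (a).

For (b), the error in one arm and one rotation is $(\mathbb P_3-P)\mu+\mathbb P_3\eta+T_2$. By (A.8) and Lemma 2(b), the first and last terms are $O(N^{-1/2}+\zeta_\gamma)$ in mean. By (A.7), for every $t$,

$$\mathbb E|\mathbb P_3\eta|\le C\big(\mathbb E[w_*1\{w_*\le t\}]/N\big)^{1/2}+4\Pr(w_*>t).$$

Take $t=\infty$ if $\gamma>1$, and $t=N^{1/(1+\gamma)}$ otherwise. The bound is then of order $N^{-1/2}$, $\sqrt{\log N/N}$ or $N^{-\gamma/(1+\gamma)}$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$.

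**Reduction to testing.** We use Le Cam's inequality in the following form. Suppose that the estimand is $0$ under $P_0$ and equals $b$ under every $P_\theta$. Let $\chi^2$ be the chi-square divergence of a mixture of the $P_\theta^N$ from $P_0^N$. Their total variation distance is at most $\sqrt{\chi^2}/2$, and the minimax risk is at least $\frac{|b|}2(1-\sqrt{\chi^2}/2)$. In all constructions below, $Y(0)=0$ and $Y(1)\in\{-1,1\}$.

**The terms without $d$.** Take $\pi\equiv1/2$, and compare $\mu_1\equiv0$ with $\mu_1\equiv1/(2\sqrt N)$. Then $\chi^2\le e^{1/8}-1$. This gives the bound $N^{-1/2}$ for both estimands.

For $\gamma=1$, let $\pi$ be $\Lambda$ applied to the first covariate, with $\pi$ uniform on $(0,1/2)$. Then $\Pr(\upsilon\le t)\le4t$. Compare $\mu_1\equiv0$ with

$$\mu_1=\frac{1\{\pi\ge N^{-1/2}\}}{2\pi(X)\sqrt{N\log N}}.$$

The divergence for one observation is $\mathbb E[\pi\mu_1^2]\le1/(4N)$, so $\chi^2\le e^{1/4}-1$. The alternative has $\Delta=\log(N/4)/(2\sqrt{N\log N})$, which is of order $\sqrt{\log N/N}$.

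**The dimension term.** Fix an integer $k\ge1$ and numbers $u\in(0,1]$, $\tau\in(0,1/2]$ and $0<\epsilon\le1/(4k+4)$.

The theorem of Hobby and Rice (1965) states that, given $l$ integrable functions on $[0,1]$, some $\pm1$-valued function with at most $l$ sign changes is orthogonal to all of them. After a quantile transformation, it provides $\phi:\mathbb R\to\{-1,1\}$ with at most $2k+2$ sign changes that is orthogonal under $\mathcal N(0,1)$ to all polynomials of degree at most $2k+1$.

The Hermite expansion of $\phi$ thus has no terms below degree $2k+2$, and its squared coefficients sum to one. For $W\sim\mathcal N(0,I_d)$ and unit vectors $\theta,\tilde\theta$, Mehler's formula gives

$$|\mathbb E\,\phi(W'\theta)\phi(W'\tilde\theta)|\le\alpha^{2k+2},\qquad\alpha=\theta'\tilde\theta . \tag{C.3}$$

Let $X=W$ with probability $u$, and $X=0$ otherwise. At $X=0$, set $\pi=1/2$ and $\mu_1=0$. Elsewhere, define $P_\theta$ by

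$$\pi=\tau\{1+\epsilon\phi(X'\theta)\},\qquad \mu_1=\frac{\epsilon\phi(X'\theta)}{1+\epsilon\phi(X'\theta)}.$$

Let $P_0$ be the law with $\epsilon=0$. Since $\phi$ takes each sign with probability $1/2$,

$$\Delta(P_0)=0,\qquad \Delta(P_\theta)=-\frac{u\epsilon^2}{1-\epsilon^2}. \tag{C.4}$$

*Membership in the model.* The link is $g=\Lambda^{-1}(\tau(1+\epsilon\phi))$, redefined to be $0$ at index $0$. Each sign change of $\phi$ moves $g$ by at most $2\log\frac{1+\epsilon}{1-\epsilon}\le8\epsilon$. Since $\Lambda'\le1/4$,

$$V_p(\Lambda(g+b))\le V_1(\Lambda(g+b))\le2\epsilon(2k+2)+2\le3 .$$

Also, $\upsilon\ge\tau/4$ off the atom and $\upsilon=1/4$ on it. The laws therefore lie in $\mathcal P_\gamma$ if $u\le(2\tau)^\gamma$, and in $\mathcal P_\infty$ if $\tau=1/2$.

*The divergence.* The likelihood ratio of $P_\theta$ to $P_0$ for one observation is

$$1+\epsilon\,\phi(X'\theta)1\{X\ne0\}\,S,\qquad S=D(1+Y)-(1-D)\frac{\tau}{1-\tau}.$$

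Under $P_0$ and given $X\ne0$, the variable $S$ is independent of $X$. It has mean zero and second moment $2\tau+\tau^2/(1-\tau)\le3\tau$. Mix over $\theta$ uniform on the unit sphere. By (C.3),

$$1+\chi^2\le\mathbb E\exp\{3Nu\tau\epsilon^2\alpha^{2k+2}\},$$

where $\alpha$ is the inner product of two independent uniform directions.

Let $\Xi=-\frac{d-1}2\log(1-\alpha^2)$. The variable $1-\alpha^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, which has an increasing likelihood ratio with respect to $\mathrm{Beta}(\frac{d-1}2,1)$. Hence $\Pr(\Xi>t)\le e^{-t}$. The series for the logarithm gives

$$\Xi\ge\frac{d-1}2\,\alpha^{2k}\sum_{l\le k}\frac1l\ge\frac{d-1}2\,\alpha^{2k}\log(k+1),\qquad \alpha^2\le\frac{2\Xi}{d-1}.$$

Suppose that

$$3Nu\tau\epsilon^2\le\frac d{16}\log(k+1). \tag{C.5}$$

Since $d\le2(d-1)$, the exponent above is then at most $\alpha^2\Xi/4$. By convexity,

$$\chi^2\le\mathbb E\big[\alpha^2(e^{\Xi/4}-1)\big]\le\min\{1/3,\ C/d\}. \tag{C.6}$$

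*Weak overlap.* Take $k=1$, $\epsilon=1/8$, $2\tau=(d/N)^{1/(1+\gamma)}$ and $u=(2\tau)^\gamma$. Then $Nu\tau=d/2$, and (C.5) holds because $3/128<(\log2)/16$. By (C.4), $|\Delta(P_\theta)|\ge\zeta_\gamma/64$.

*Strict overlap.* Take

$$u=1,\qquad \tau=\frac12,\qquad k=\lfloor(N/d)^{1/4}\rfloor,\qquad \epsilon^2=\frac{d\log(k+1)}{64N}.$$

Then $\epsilon\le1/(8k)\le1/(4k+4)$, condition (C.5) holds, and $|\Delta(P_\theta)|\ge\epsilon^2\ge c\,\zeta_\infty$. In this construction $\upsilon$ is almost surely constant, so $\Delta_\omega=\Delta$. Since $\mathcal P_\infty\subset\mathcal P_\gamma$, parts (a) and (b) are proved.

**Part (c).** For $\gamma>1$, the variable $1/\upsilon$ is uniformly integrable over $\mathcal P_\gamma$. Sufficiency therefore follows from Theorem 1(b) and Lemma 2(b).

For necessity, pass to a subsequence on which $\sqrt N\zeta_\gamma$ is bounded away from zero. Along it, $d\to\infty$. In the relevant construction above, reduce $\epsilon$ until $\Delta(P_\theta)=-c/\sqrt N$ for a small constant $c>0$.

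By (C.6), the mixture and $P_0^N$ now have total variation distance tending to zero. Moreover, $\mathbb E\mu_1^2\le2u\epsilon^2\to0$, so the zero pilot is consistent, and $\sigma$ stays away from zero and infinity.

If an estimator $\tilde\Delta$ had the stated limit along all these sequences, we would have

$$P_0^N(\tilde\Delta\le0)\to\tfrac12,\qquad \liminf_N\inf_\theta P_\theta^N(\tilde\Delta\le0)>\tfrac12 .$$

This contradicts the convergence in total variation. ∎

### Proof of Proposition 1

Step 4 of Appendix A shows that the squared influence functions are uniformly integrable, so they obey the law of large numbers. It also shows that clipping can be ignored. It remains to prove that the estimated and true influence values are close in empirical $L_2$ norm.

For the weighted ATE, this follows from $\mathbb P_3(\hat m-\nu)^2\to_P0$, $\mathbb P_3(\hat\pi-\pi)^2\to_P0$, $|\hat\pi-\pi|\le1$, the uniform integrability of $(Y-\nu)^2$, and the consistency of $\hat\Delta_\omega$.

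For the ATE, $\hat\Delta$ is consistent, and the remaining difference in one arm is

$$(1-Aw_*)(\hat m-\mu)+2Aw_*\hat\psi(Y-\hat m)+A\hat\rho(Y-\hat m).$$

The mean square of the first term is at most the right side of (A.6), which tends to zero.

The mean square of the second term is $4\,\mathbb E\,\mathbb P_3[w_*\hat\psi^2(Y(a)-\hat m)^2]$. By (A.1) and uniform integrability, $w_*\hat\psi^2\to0$ in $L_s$. The factor $Y(a)-\hat m$ is bounded if $q=2$, and bounded in $L_q$ if $q>2$. Hölder's inequality shows that this mean square tends to zero.

The empirical mean square of the third term is at most

$$4B^2n(\mathbb P_3A\hat\rho)^2=O_P(B^2NR_N^2)=o_P(1).$$

∎
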